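\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\tr{tr}

\begin{document}

\title{Approximation of convex bodies by bodies with smaller barrier parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cone over a convex body in $\mathbb R^n$ carries a logarithmically homogeneous self-concordant barrier with parameter $n+1$. The body is also within a factor $n$ of an ellipsoid, for which the parameter is $2$. We determine what happens between these extremes. Every convex body can be approximated within a factor $d$ by a body with parameter $2+\frac{n-1}{d}$, while the simplex requires $1+\frac nd$. The two bounds differ by less than $1$. The upper bound comes from an explicit transformation which lowers the parameter of any projectively self-concordant barrier to any prescribed value. Similar sets show that projective self-concordance is more expensive than affine self-concordance for every choice of the barrier. For large $\nu$ there are bodies with a $\nu$-self-concordant barrier whose conic extension admits no barrier with parameter below $(\sqrt\nu+1)^2-O(\nu^{-1/2})$.
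\end{abstract}

\section{Introduction}

The iteration bounds of interior-point methods depend on the feasible set through the parameter of a barrier \cite{NesNem94}. We ask how far this parameter can be lowered if the set may be replaced by an approximation. Two notions of self-concordance are involved. Throughout, $X^o$ is the interior of $X$, and a \emph{convex body} is a compact convex set with $X^o \neq \emptyset$.

\begin{definition}[\cite{NesNem94}] \label{def:affine}
A $C^3$ function $F$ on an open convex set is \emph{self-concordant} if $F'' \succ 0$ and $|F'''[h,h,h]| \leq 2(F''[h,h])^{3/2}$ at all points and for all vectors $h$. A self-concordant function on $X^o$ is an \emph{(affinely) self-concordant barrier} on $X$ with parameter $\nu$ if it tends to $+\infty$ at $\partial X$ and obeys $(F'[h])^2 \leq \nu F''[h,h]$.
\end{definition}

\begin{definition}[\cite{Hil22}] \label{def:projective}
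For a $C^3$ function $f: X^o \to \mathbb R$ put
\[ G[h,h] = f''[h,h] - (f'[h])^2, \qquad C[h,h,h] = f'''[h,h,h] - 6f''[h,h]f'[h] + 4(f'[h])^3.
\]
The function $f$ is a \emph{projectively self-concordant barrier} on $X$ with parameter $\gamma \geq 0$ if it tends to $+\infty$ at $\partial X$, $G \succ 0$, and $|C[h,h,h]| \leq 2\gamma(G[h,h])^{3/2}$. We call the number $\nu \geq 2$ with $\gamma = \frac{\nu-2}{\sqrt{\nu-1}}$ the \emph{degree} of $f$.
\end{definition}

Let $X \subset \mathbb R^n$ be a convex body and $K_X = \{ (t,tx) \mid t \geq 0,\ x \in X \}$ its conic extension. Hildebrand \cite[Theorem 1.5]{Hil22} proved that $f$ is a projectively self-concordant barrier of degree $\nu$ exactly if the logarithmically homogeneous function $\nu(f(x/t) - \log t)$ is a self-concordant barrier on $K_X$. Denote by $\nu_a(X)$ the infimum of the parameters of affinely self-concordant barriers on $X$, and by $\nu_p(X)$ the infimum of the degrees of projectively self-concordant ones. Then
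\[ \nu_a(X) \leq \nu_a(K_X) \leq \nu_p(X) \leq n+1,
\]
where the degree $n+1$ is realized by the canonical barrier \cite{Hil14,Fox15}.

Our starting point is the pair of quadratic approximations in \cite[Section 3]{Hil22}. If $f$ has degree $\nu$ and is minimal at the origin, then $E \subset X \subset \Gamma$, where
\begin{equation} \label{sandwich}
E = \left\{ x \,\left|\, G(0)[x,x] \leq \tfrac{1}{\nu-1} \right. \right\}, \qquad \Gamma = \{ x \mid G(0)[x,x] \leq \nu-1 \} = (\nu-1)E.
\end{equation}
Ellipsoids carry barriers of degree $2$. One may therefore read \eqref{sandwich} as saying that the degree can be lowered from $\nu$ to $2$ at the price of a factor $\nu-1$. For $\nu = n+1$ this is precisely the factor in John's theorem \cite{John48}. What is the price of lowering the degree to an intermediate value?

For $\nu \geq 2$ define the increasing bijection $\varphi_\nu: [0,1) \to [0,+\infty)$ by
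\[ \varphi_\nu(r) = -\frac{\nu-1}{\nu}\log(1-r) - \frac1\nu\log(1+(\nu-1)r).
\]
It is one of the extremal functions found in \cite[Corollary 3.2]{Hil22}.

\begin{theorem} \label{thm:relax}
Let $X$ be a convex body and $f$ a projectively self-concordant barrier on $X$ of degree $\nu > 2$, normalized such that $\min f = f(0) = 0$. For $\theta \in (0,1)$ set
\[ \mu = 2 + \theta(\nu-2), \qquad X_\theta = \{ x \mid \theta x \in X^o,\ f(\theta x) \leq \varphi_\nu(\theta) \}.
\]
Then $X \subset X_\theta \subset \theta^{-1}X$, and
\[ f_\theta(x) = \varphi_\mu\left( \theta^{-1}\varphi_\nu^{-1}(f(\theta x)) \right)
\]
is a projectively self-concordant barrier of degree $\mu$ on the convex body $X_\theta$. The bodies $X_\theta$ grow as $\theta$ decreases, and the closure of their union is $\Gamma$.
\end{theorem}

This settles the worst case in every dimension and for every approximation factor, up to an additive error of $1-\frac1d$ in the parameter.

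\begin{theorem} \label{thm:john}
Let $n \geq 2$ and $d > 1$. Call a convex body $Y$ a \emph{$d$-approximation} of $X$ if it contains $X$ and lies in a translate of $dX$.
\begin{itemize}
\item Every convex body $X \subset \mathbb R^n$ has a $d$-approximation $Y$ with $\nu_p(Y) \leq 2 + \frac{n-1}{d}$.
\item Every $d$-approximation $Y$ of a simplex in $\mathbb R^n$ obeys $\nu_p(Y) \geq \nu_a(K_Y) \geq 1 + \frac nd$.
\end{itemize}
\end{theorem}

For affinely self-concordant barriers the counterpart of the factor $\nu-1$ in \eqref{sandwich} is $\nu+2\sqrt\nu$ \cite[Theorem 4.2.6]{Nes04}. One may wonder whether this difference only reflects the existence of badly chosen barriers. For the ball, the simplex, and the cube \cite{Hil13} one has $\nu_p = \nu_a+1$. In general $\nu_p \leq (\frac{256}{27}+o(1))\nu_a$ as $\nu_a \to \infty$, by a theorem of Freund, Jarre, and Schaible \cite{FJS96}. Their constant is optimal for extensions of the form $c_1F(x/t) - c_2\log t$ of a general barrier $F$, but this gives no lower bound for other barriers on the cone. We show that the term $2\sqrt\nu$ is a feature of the sets themselves. Put
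\[ \omega(t) = t - \log(1+t), \qquad Z_{k,n} = \left\{ x \in (-1,+\infty)^n \,\left|\, \sum_{i=1}^n \omega(x_i) \leq \omega(k) \right. \right\}.
\]

\begin{theorem} \label{thm:gap}
There is an absolute constant $c$ with the following property. Let $\nu \geq 64$, $k = \nu+2\sqrt\nu$, $n \geq 2$, and $Z = Z_{k,n}$. Then
\[ \nu_a(Z) \leq \nu + \frac{c}{\sqrt\nu}, \qquad \frac{n}{n+k}(\sqrt\nu+1)^2 \leq \nu_a(K_Z) \leq \nu_p(Z) \leq (\sqrt\nu+1)^2+1.
\]
Moreover, $\liminf_{n \to \infty}\nu_a(Z_{k,n}) \geq \nu$.
\end{theorem}

Let us describe the closest earlier results. Nesterov \cite[Theorem 5.1.4]{Nes18} constructed an affinely self-concordant barrier with parameter $1+P$ on the level set $\{ F \leq \min F + P \}$ of a self-concordant function $F$. Together with the standard growth bound for barriers this gives $d$-approximations with affine parameter $1+\nu\log\frac{d}{d-1}$. So for $d \geq 2$ the order $n/d$ of the upper bound in Theorem \ref{thm:john} can be extracted from known facts, although the passage to the cone by \cite{FJS96} loses a factor greater than $9$. Theorem \ref{thm:relax} has no multiplicative loss.

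For hyperbolicity cones a finite chain of relaxations with decreasing parameter is given by Renegar's derivative cones \cite{Ren06}, equipped with G\"uler's barriers \cite{Gul97}. Theorem \ref{thm:relax} supplies a different, continuous family which exists for every logarithmically homogeneous barrier. Lower bounds on the parameter of a fixed set were obtained in \cite{NesNem94,Hil13,BCLL18,ZFD26,PH26}. We need only the classical one of Nesterov and Nemirovski. Trade-offs between the approximation factor and the number of vertices or facets of a polytope are studied in \cite{Bar14,HR26}. We are not aware of a previous treatment of the corresponding problem for the barrier parameter, nor of a previous example showing that $\nu_p - \nu_a$ is unbounded.

In Section \ref{sec:normal} we bring both kinds of self-concordance to a common form which is monotone in the parameter. In Section \ref{sec:approx} we deduce Theorem \ref{thm:relax} and a dual version of it. Section \ref{sec:lower} completes the proof of Theorem \ref{thm:john}, and Section \ref{sec:gap} contains the proof of Theorem \ref{thm:gap}. Examples are given in Section \ref{sec:examples}, and the questions we leave open in Section \ref{sec:outlook}.

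\section{A normal form of self-concordance} \label{sec:normal}

Dots denote derivatives along a line $t \mapsto x+th$ with $h \neq 0$. For $k \in (0,+\infty)$ set $\delta_k = \frac{k+1}{k^2}$, and let $\delta_\infty = 0$. To a function $H$ we associate the quantities
\begin{equation} \label{GC}
G_k = \ddot H - \delta_k\dot H^2, \qquad C_k = \dddot H - 6\delta_k\ddot H\dot H + 4\delta_k^2\dot H^3 = \dot G_k - 4\delta_kG_k\dot H.
\end{equation}

\begin{definition}
The class ${\cal S}_k$, $k \in (0,+\infty]$, consists of the $C^3$ functions $H$ on open convex neighbourhoods of the origin which have compact sublevel sets and satisfy $H(0) = 0$, $H'(0) = 0$, and
\[ G_k > 0, \qquad |C_k| \leq 2G_k^{3/2}
\]
at all points and in all directions.
\end{definition}

Such functions are strictly convex, and hence positive off the origin. The conditions on $G_\infty,C_\infty$ express ordinary self-concordance. For finite $k$, the degree $\nu = k+2$ corresponds to $\gamma = \delta_k^{-1/2}$, and the function $f = \delta_kH$ has $G[h,h] = \delta_kG_k$ and $C[h,h,h] = \delta_kC_k$. Thus a function $f$ with $\min f = f(0) = 0$ is a projectively self-concordant barrier of degree $k+2$ on a convex body if and only if $\delta_k^{-1}f \in {\cal S}_k$.

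For $\rho \in [0,k)$ define
\[ \tau_k(\rho) = \frac{1}{1+\rho-\delta_k\rho^2}, \qquad \omega_k(\rho) = \int_0^\rho u\,\tau_k(u)\,du.
\]
For finite $k$ the denominator equals $(1-\frac\rho k)(1+\frac{k+1}{k}\rho)$. Integration gives
\begin{equation} \label{omega_phi}
\delta_k\omega_k(kr) = \varphi_{k+2}(r), \qquad \omega_\infty = \omega.
\end{equation}
In all cases $\omega_k$ is an increasing bijection from $[0,k)$ to $[0,+\infty)$. We call
\[ \rho = \omega_k^{-1} \circ H
\]
the \emph{radius function} of $H \in {\cal S}_k$. It is continuous, and of class $C^3$ off the origin.

\begin{lemma} \label{lem:normal}
Let $\rho$ be any $C^3$ function with values in $(0,k)$ and let $H = \omega_k \circ \rho$. Put
\[ \tau = \tau_k(\rho), \qquad A = \rho\ddot\rho, \qquad B = \dot\rho, \qquad T = \rho\dddot\rho + 3\dot\rho\ddot\rho.
\]
Then
\[ \dot H = \tau\rho B, \qquad G_k = \tau(A+\tau B^2), \qquad C_k = \tau(T - 3\tau AB - 2\tau^2B^3).
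\]
\end{lemma}

\emph{Proof:}
Write $\delta = \delta_k$. We have $\omega_k' = \rho\tau$ and $\tau_k' = -\tau^2(1-2\delta\rho)$, hence $\omega_k'' = \tau^2(1+\delta\rho^2)$ and $\omega_k'' - \delta(\omega_k')^2 = \tau^2$. This yields the first two formulas. By the last expression in \eqref{GC},
\begin{align*}
C_k &= \tau\dot A + 2\tau^2B\ddot\rho - \tau^2(1-2\delta\rho)B(A+2\tau B^2) - 4\delta\rho\tau^2B(A+\tau B^2) \\
&= \tau\dot A + 2\tau^2B\ddot\rho - \tau^2(1+2\delta\rho)AB - 2\tau^3B^3.
\end{align*}
Now $\dot A = T - 2B\ddot\rho$ and $\tau-1 = -\tau\rho(1-\delta\rho)$. The first two terms therefore add up to $\tau T - 2\tau^2(1-\delta\rho)AB$, and the third formula follows.
\qed

\medskip

The quantity $C_k$ is odd in $h$. Provided that $G_k > 0$, the inequality $|C_k| \leq 2G_k^{3/2}$ thus holds in all directions if and only if in all directions
\begin{equation} \label{Psi}
T \leq \Psi(\tau), \qquad \mbox{where} \quad \Psi(\tau) = 2\sqrt\tau\,(A+\tau B^2)^{3/2} + 3\tau AB + 2\tau^2B^3.
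\end{equation}
The parameter $k$ enters this condition on $\rho$ only through the scalar $\tau$.

\begin{lemma} \label{lem:cube}
For all $A \geq 0$ and $B \in \mathbb R$ the function $\Psi$ is non-decreasing on $(0,+\infty)$.
\end{lemma}

\emph{Proof:}
Set $S = \sqrt{A+\tau B^2}$ and $y = \sqrt\tau B$. Then $A = S^2-y^2$, and
\[ \sqrt\tau\,\Psi'(\tau) = S^3 + 3Sy^2 + 3(S^2-y^2)y + 4y^3 = (S+y)^3.
\]
This is nonnegative because $S \geq |y|$.
\qed

\medskip

It remains to control the sign of $A$. For $k = \infty$ the gradient bound in the next lemma is the familiar lower estimate of $H - \min H$ by the Newton decrement \cite[Section 5.2]{Nes18}. The proof is a one-dimensional comparison argument in the spirit of \cite[Section 3]{Hil22}.

\begin{lemma} \label{lem:convex}
The radius function $\rho$ of every $H \in {\cal S}_k$ satisfies $|\dot H| \leq \rho\sqrt{G_k}$ and is convex.
\end{lemma}

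\emph{Proof:}
Restrict $H$ to a line and put $g = \sqrt{G_k}$, $z = \dot H/g$. The restriction attains its minimum at some $t_0$. Hence $z(t_0) = 0$ and $z(t) > 0$ for $t > t_0$. For such $t$ we get from \eqref{GC} that
\[ \dot z = \frac{\ddot H}{g} - \frac{\dot H\dot G_k}{2g^3} = g\left( 1 - \delta_kz^2 - \frac{C_k}{2g^3}z \right) \leq g(1+z-\delta_kz^2).
\]
As long as $z < k$, it follows that $\frac{d}{dt}\omega_k(z) \leq zg = \dot H$, and therefore
\[ \omega_k(z(t)) \leq H(t) - H(t_0) \leq H(t).
\]
Since $\omega_k$ blows up at $k$, the function $z$ cannot reach this value. So $z \leq \rho$ for all $t \geq t_0$. Reversing the direction of the line we obtain $|z| \leq \rho$ everywhere.

Off the origin Lemma \ref{lem:normal} gives $z^2 = \rho^2\frac{\tau B^2}{A+\tau B^2}$. Thus $A \geq 0$, that is, $\ddot\rho \geq 0$. On a line through the origin $\rho$ is continuous, convex on either side of the origin, and minimal there. So it is convex on such lines too.
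\qed

\medskip

We can now change the parameter while keeping the radius function.

\begin{theorem} \label{thm:transform}
Let $0 < l < k \leq +\infty$ and let $\rho$ be the radius function of $H \in {\cal S}_k$. Then the function $\tilde H = \omega_l \circ \rho$ on $\{ \rho < l \}$ belongs to ${\cal S}_l$. Consequently, $\varphi_{l+2}(\rho/l)$ is a projectively self-concordant barrier of degree $l+2$ on the convex body $\{ \rho \leq l \}$.
\end{theorem}

\emph{Proof:}
The set $\{ \rho \leq l \}$ and the sublevel sets of $\tilde H$ are sublevel sets of $H$, hence convex and compact.

Consider a point with $0 < \rho < l$. Since $\delta_l > \delta_k$, we have $\tau_l(\rho) > \tau_k(\rho)$. By Lemma \ref{lem:convex} we have $A \geq 0$. Lemma \ref{lem:normal} then shows that the quantity $G_l$ of $\tilde H$ is not smaller than the quantity $G_k$ of $H$, so it is positive. By \eqref{Psi} and Lemma \ref{lem:cube},
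\[ T \leq \Psi(\tau_k(\rho)) \leq \Psi(\tau_l(\rho))
\]
in all directions. This is the inequality $|C_l| \leq 2G_l^{3/2}$ for $\tilde H$.

Let us turn to the origin. Near $\rho = 0$ the functions $\omega_k,\omega_l$ are analytic, with $\omega_k(\rho) = \frac12\rho^2 + O(\rho^3)$ and $\omega_l(\rho) - \omega_k(\rho) = O(\rho^4)$. Hence $\rho$ is an analytic function of $\sqrt H$, and
\[ \tilde H = H + R \circ H, \qquad R(u) = u^2\psi(\sqrt u),
\]
with $\psi$ analytic at $0$. In particular, $R^{(j)}(u) = O(u^{2-j})$. Since $H$ is comparable to $\|x\|^2$ and $H' = O(\|x\|)$, the derivatives of $R \circ H$ of order $j \leq 3$ are $O(\|x\|^{4-j})$. So $\tilde H$ is of class $C^3$, and at the origin its derivatives up to order three equal those of $H$. As the gradient vanishes there, $G_l,C_l$ coincide with $G_k,C_k$ at this point. Thus $\tilde H \in {\cal S}_l$. The last assertion follows from \eqref{omega_phi}.
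\qed

\section{Inner and outer approximations} \label{sec:approx}

\emph{Proof} (of Theorem \ref{thm:relax}):
Let $k = \nu-2$ and let $\rho$ be the radius function of $H = \delta_k^{-1}f \in {\cal S}_k$. By \eqref{omega_phi} we have $\rho = k\,\varphi_\nu^{-1} \circ f$, and therefore $\theta X_\theta = \{ \rho \leq \theta k \}$. Apply Theorem \ref{thm:transform} with $l = \theta k$ and substitute $x \mapsto \theta x$. We obtain that $f_\theta$ is a projectively self-concordant barrier of degree $\mu = l+2$ on $X_\theta$.

The inclusion $X_\theta \subset \theta^{-1}X$ holds by definition. Since $\rho$ is convex and $\rho(0) = 0$, the quotient $\rho(\theta x)/\theta$ is non-decreasing in $\theta$. Hence the bodies $X_\theta$ are nested as claimed. For $x \in X^o$ the quotient is at most $\rho(x) < k$, which gives $X \subset X_\theta$.

Finally, as $\theta \to 0$ the quotient decreases to $\sqrt{H''(0)[x,x]} = \sqrt{\delta_k^{-1}G(0)[x,x]}$. In view of $k^2\delta_k = \nu-1$, the union of the $X_\theta$ lies between $\Gamma^o$ and $\Gamma$.
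\qed

\begin{remark}
On cones the centre of the construction can be chosen freely. Let $F$ be a logarithmically homogeneous barrier with parameter $\nu > 2$ on a regular cone $K$, and let $e \in K^o$ and $\ell = -\nu^{-1}F'(e)$. The section $K \cap \{ \ell = 1 \}$ is compact, and $F$ is minimal on it at $e$. Theorem \ref{thm:relax} yields a cone $K_\theta \supset K$ with a logarithmically homogeneous barrier of parameter $2+\theta(\nu-2)$, such that $\theta x + (1-\theta)\ell(x)e \in K$ for all $x \in K_\theta$.
\end{remark}

The inner ellipsoid in \eqref{sandwich} is the end-point of a similar family.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:relax} there are convex bodies $X^\theta$ with $\theta X \subset X^\theta \subset X$ and $\nu_p(X^\theta) \leq 2+\theta(\nu-2)$. They shrink as $\theta$ decreases, and their intersection is $E$.
\end{corollary}

\emph{Proof:}
For a convex body $Y$ with $0 \in Y^o$ let $Y^* = \{ p \mid \langle x,p \rangle \geq -1\ \forall\, x \in Y \}$. By \cite[Section 5]{Hil22}, every projectively self-concordant barrier on $Y$ has a dual barrier of the same degree on $Y^*$. If the former is minimal at the origin, then so is the latter, and their forms $G(0)$ are mutually inverse. Apply Theorem \ref{thm:relax} to the dual of $f$ and put $X^\theta = ((X^*)_\theta)^*$.
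\qed

\medskip

The case $k = \infty$ of Theorem \ref{thm:transform} needs no barrier parameter to begin with.

\begin{corollary} \label{cor:level}
Let $F$ be a self-concordant function with compact sublevel sets, and let $l > 0$. Then the body $\{ F \leq \min F + \omega(l) \}$ carries a projectively self-concordant barrier of degree $l+2$. \qed
\end{corollary}

In terms of the height $P = \omega(l)$ the degree is $P + \log P + 2 + o(1)$ as $P \to \infty$. Corollary \ref{cor:Z} below shows that for no $l$ can it be lowered by more than $1$.

\section{Lower bounds} \label{sec:lower}

We use the bound of Nesterov and Nemirovski in the following form, which is a special case of \cite[Theorem 5.4.1]{Nes18}.

\begin{lemma} \label{lem:NN}
Let $K$ be a regular convex cone and let $p_1,\dots,p_m \in K$ be such that $\bar x = \sum_i p_i \in K^o$. Let $\ell_1,\dots,\ell_m$ be non-zero linear functionals which are nonnegative on $K$. Then
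\[ \nu_a(K) \geq \sum_{i=1}^m \frac{\ell_i(p_i)}{\ell_i(\bar x)}.
\]
\end{lemma}

\emph{Proof} (of Theorem \ref{thm:john}):
For the first item apply Theorem \ref{thm:relax}, after a translation, with $\theta = 1/d$ and the barrier of degree $n+1$ from \cite{Hil14,Fox15}.

For the second item let $X$ be a simplex, $X'$ a translate of $dX$, and $X \subset Y \subset X'$. Choose linear coordinates in $\mathbb R^{n+1}$ in which $\{1\} \times X'$ is the convex hull of the basis vectors $e_1,\dots,e_{n+1}$. Then $K_Y \subset \mathbb R_+^{n+1}$. With $\theta = 1/d$, the vertices of $X$ become $\theta e_i + w$ for a vector $w \geq 0$ with $\sum_i w_i = 1-\theta$. For $\varepsilon > 0$ put
\[ p_i = (w_i+\varepsilon)(\theta e_i+w), \qquad \ell_i(x) = x_i.
\]
The sum $\bar x$ of the $p_i$ lies in $K_X^o \subset K_Y^o$, and
\[ \bar x_i = \theta(w_i+\varepsilon) + (1-\theta+(n+1)\varepsilon)w_i \leq (1+(n+1)\varepsilon)(w_i+\varepsilon).
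\]
Lemma \ref{lem:NN} gives
\[ \nu_a(K_Y) \geq \frac{\sum_i(\theta+w_i)}{1+(n+1)\varepsilon} = \frac{1+\theta n}{1+(n+1)\varepsilon}.
\]
Now let $\varepsilon \to 0$.
\qed

\begin{corollary} \label{cor:Z}
For all $k > 0$ and $n \geq 2$ the body $Z = Z_{k,n}$ satisfies
\[ \frac{n}{n+k}(k+1) \leq \nu_a(K_Z) \leq \nu_p(Z) \leq k+2.
\]
\end{corollary}

\emph{Proof:}
The upper bound is Corollary \ref{cor:level} for the self-concordant function $\sum_i\omega(x_i)$. For the lower bound apply Lemma \ref{lem:NN} with $p_i = (1,ke_i)$ and $\ell_i(t,x) = t+x_i$, $i = 1,\dots,n$. The point $\bar x = (n,k,\dots,k)$ is interior by the strict convexity of $\omega$.
\qed

\section{The cost of the conic extension} \label{sec:gap}

On $Z_{k,n}$ the barrier from \cite[Theorem 5.1.4]{Nes18} has parameter $k+1-\log(1+k)$. Compared with Corollary \ref{cor:Z}, this already shows a logarithmic gap between $\nu_a$ and $\nu_p$. To reach the true gap we need a better barrier. In this section
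\[ H(x) = \sum_{i=1}^n\omega(x_i), \qquad \rho = \omega_\infty^{-1} \circ H,
\]
so that $H \in {\cal S}_\infty$ and $Z_{k,n} = \{ \rho \leq k \}$. For a point $x \neq 0$ and a direction $h$ define
\[ \xi = \frac{\dddot H}{2\ddot H^{3/2}}, \qquad \zeta = \frac{\dot H}{\rho\,\ddot H^{1/2}}.
\]
Both numbers lie in $[-1,1]$, the second by Lemma \ref{lem:convex}. For our particular function they cannot be close to $1$ simultaneously.

\begin{lemma} \label{lem:xi_zeta}
There is an absolute constant $c_0$ such that $\xi + \frac32\zeta^3 \leq 1 + c_0\rho^{-3}$.
\end{lemma}

\emph{Proof:}
The left-hand side is at most $\frac52$, so we may assume $\rho$ large. Put $v_i = h_i/(1+x_i)$ and scale $h$ such that $\|v\|_2 = 1$. Then
\[ \xi = -\sum_i v_i^3, \qquad \zeta = \rho^{-1}\langle x,v \rangle.
\]
Since $\zeta \leq 1$ for every unit vector $v$, we have $\|x\|_2 \leq \rho$. We distinguish three cases.

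If $\zeta \leq 8/\rho$, then $\xi + \frac32\zeta^3 \leq 1 + 768\rho^{-3}$.

Let $8/\rho < \zeta \leq \frac14$. We may suppose $\xi > 0$. Let $v_j = -\alpha < 0$ be the smallest entry of $v$, so that $\xi \leq \alpha$. From $x_j > -1$ we get $x_jv_j \leq 1$, and hence $\zeta \leq \rho^{-1} + \sqrt{1-\alpha^2}$. It follows that $\sqrt{1-\alpha^2} \geq \frac78\zeta$, and
\[ \xi \leq \alpha \leq 1 - \tfrac{49}{128}\zeta^2 \leq 1 - \tfrac32\zeta^3.
\]

Let finally $\zeta > \frac14$. Put $\eta = \max(0,v_1,\dots,v_n)$ and $I = \{ i \mid x_i > \sqrt\rho \}$. The quotient $\omega(t)/t$ increases for $t > 0$, while $\omega(t)/t^2 = \int_0^1\frac{u\,du}{1+tu}$ decreases for $t > -1$. Therefore
\[ \sum_{i \in I}x_i \leq \frac{\sqrt\rho\,\omega(\rho)}{\omega(\sqrt\rho)} = (1+o(1))\rho, \qquad \sum_{i \notin I}x_i^2 \leq \frac{\rho\,\omega(\rho)}{\omega(\sqrt\rho)} = O(\rho^{3/2})
\]
as $\rho \to \infty$, uniformly in $n$ and $x$. Consequently $\zeta \leq \eta + o(1)$. On the other hand,
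\[ \xi \leq (1-\eta^2)^{3/2} - \eta^3 \leq 1 - \eta^2 - \eta^3 \leq 1 - \zeta^2 - \zeta^3 + o(1).
\]
So $\xi + \frac32\zeta^3 \leq 1 - \frac12\zeta^2 + o(1)$, which is less than $1$ for large $\rho$.
\qed

\medskip

Let now $s = \sqrt\nu \geq 8$ and $k = s^2+2s$. On the interior of $Z_{k,n}$ define
\[ \Phi = \begin{cases} \omega(\rho), & \rho \leq s, \\[1mm] \omega(s) - \nu\log\dfrac{k-\rho}{k-s}, & s \leq \rho < k. \end{cases}
\]
At $\rho = s$ both branches have first derivative $\frac{s}{1+s}$ and second derivative $\frac{1}{(1+s)^2}$ with respect to $\rho$. Hence $\Phi$ is of class $C^2$ with locally Lipschitz Hessian. It is smooth off the compact hypersurface $\Sigma = \{ \rho = s \}$ and tends to $+\infty$ at the boundary.

\begin{lemma} \label{lem:Phi}
We have $\ddot\Phi > 0$ and $\dot\Phi^2 \leq \nu\ddot\Phi$. Off $\Sigma$ we have $|\dddot\Phi| \leq 2M\ddot\Phi^{3/2}$ with $M = 1 + (c_0+23)s^{-3}$.
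\end{lemma}

\emph{Proof:}
For $\rho \leq s$ we have $\Phi = H$, and the claims follow from self-concordance and Lemma \ref{lem:convex}. Let $\rho > s$. Using the convexity of $\rho$, put
\[ q = \sqrt{\frac{\nu\ddot\rho}{k-\rho}}, \qquad b = \frac{s\dot\rho}{k-\rho}.
\]
Then
\begin{equation} \label{Phi_derivatives}
\dot\Phi = sb, \qquad \ddot\Phi = q^2+b^2, \qquad \dddot\Phi = \frac{\nu\dddot\rho}{k-\rho} + \frac{3q^2b+2b^3}{s}.
\end{equation}
In particular, $\dot\Phi^2 \leq \nu\ddot\Phi$.

We now express these derivatives through those of $H$. Introduce the numbers
\[ \lambda = \frac{\rho(k-\rho)}{\nu(1+\rho)} = 1 - \frac{(\rho-s)^2}{s^2(1+\rho)}, \qquad \sigma = 1 - \frac{k-\rho}{\rho(1+\rho)} = \frac{(\rho-s)(\rho+s+2)}{\rho(1+\rho)},
\]
which both lie in $(0,1)$, and let $a = (\ddot H/\lambda)^{1/2}$. With $\tau = \frac{1}{1+\rho}$ we have $\frac{\nu}{k-\rho} = \frac{\tau\rho}{\lambda}$ and
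\[ \dot H = \tau\rho\dot\rho, \qquad \ddot H = \tau\rho\ddot\rho + \tau^2\dot\rho^2, \qquad \dddot H = \tau\rho\dddot\rho + 3\tau^2\dot\rho\ddot\rho - 2\tau^3\dot\rho^3.
\]
The first relation gives $\tau\dot\rho = \zeta\ddot H^{1/2}$, whence $a^2\zeta^2 = (1-\sigma)b^2$. The second gives $a^2 = q^2 + a^2\zeta^2$, and the third gives
\[ \frac{\nu\dddot\rho}{k-\rho} = 2\sqrt\lambda\,(\xi+\zeta^3)a^3 - \frac{3(1-\sigma)q^2b}{s}.
\]
Put $\beta = \sqrt\sigma\,b$. Inserting into \eqref{Phi_derivatives} we obtain
\begin{equation} \label{Phi3}
\ddot\Phi = a^2+\beta^2 > 0, \qquad \frac12\dddot\Phi = \sqrt\lambda\,(\xi+\zeta^3)a^3 + \frac{3\sqrt\sigma}{2s}q^2\beta + \frac{b^3}{s}.
\end{equation}

Normalize the direction such that $\ddot\Phi = 1$ and $\dot\rho \geq 0$. Then $a,b,q,\beta,\zeta \in [0,1]$, and \eqref{Phi3} shows that $\frac12\dddot\Phi \geq -1$. By Lemma \ref{lem:xi_zeta} we have $\frac12\dddot\Phi \leq W + c_0s^{-3}$, where
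\[ W = \sqrt\lambda\left(1-\tfrac12\zeta^3\right)a^3 + \frac{3\sqrt\sigma}{2s}\beta + \frac{b^3}{s}.
\]
If $\lambda \leq \frac14$, then $W \leq \frac12 + \frac{5}{2s} < 1$.

Let $\lambda > \frac14$. From $b^2 = a^2\zeta^2+\beta^2$ and $s \geq 8$ we get $b^3/s \leq \frac14(a^3\zeta^3+\beta^2)$. Moreover, $\sqrt\lambda\,a^3 \leq \sqrt\lambda(1-\beta^2) \leq \sqrt\lambda - \frac12\beta^2$. The terms containing $\zeta^3$ have a non-positive sum, and so
\[ W \leq \sqrt\lambda - \frac{\beta^2}{4} + \frac{3\sqrt\sigma}{2s}\beta \leq \sqrt\lambda + \frac{9\sigma}{4s^2}.
\]
With $u = \rho-s$ we have $\sqrt\lambda \leq 1 - \frac{u^2}{2s^2(1+\rho)}$ and $\sigma \leq \frac{3u}{1+\rho}$. Hence
\[ W \leq 1 + \frac{27u-2u^2}{4s^2(1+\rho)} \leq 1 + \frac{23}{s^3},
\]
as required.
\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:gap}):
Since $k+1 = (\sqrt\nu+1)^2$, the bounds on $\nu_a(K_Z)$ and $\nu_p(Z)$ are those of Corollary \ref{cor:Z}.

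To bound $\nu_a(Z)$ we smooth $\Phi$ near $\Sigma$. Let $\chi$ be a smooth function with compact support in $Z^o$ which equals $1$ on an open neighbourhood $U$ of $\Sigma$. Let $\kappa_\varepsilon$ be a standard mollifier and put
\[ \Phi_\varepsilon = \Phi + \chi\cdot(\Phi*\kappa_\varepsilon - \Phi).
\]
For small $\varepsilon$ this function is smooth. As $\varepsilon \to 0$, it tends to $\Phi$ in $C^2$ on the support of $\chi$, and in $C^3$ on the part of the support outside $U$. On $U$ its third derivative is an average of $\Phi'''$ over a ball of radius $\varepsilon$. On compact sets $\Phi''$ is uniformly continuous and uniformly positive definite. Hence $\Phi_\varepsilon$ satisfies the inequalities of Lemma \ref{lem:Phi} everywhere, with constants $\nu_\varepsilon \to \nu$ and $M_\varepsilon \to M$. Then $M_\varepsilon^2\Phi_\varepsilon$ is a self-concordant barrier with parameter $M_\varepsilon^2\nu_\varepsilon$, and
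\[ \nu_a(Z) \leq M^2\nu = \nu + O(\nu^{-1/2}).
\]

For the last claim suppose that $x^* + D \subset Z \subset x^* + RD$ for an ellipsoid $D$ centered at the origin. Then $x^* - R^{-1}(ke_i-x^*) \in Z$ for all $i$. The $i$-th coordinate of this point exceeds $-1$, so
\[ R \geq \frac{k-x_i^*}{1+x_i^*}.
\]
For some $i$ we have $\omega(x_i^*) \leq \omega(k)/n$. Hence $R \geq k - o(1)$ as $n \to \infty$. A self-concordant barrier with parameter $\nu'$ provides such an ellipsoid with $R = \nu'+2\sqrt{\nu'}$ \cite[Theorem 4.2.6]{Nes04}. Thus $\nu' \geq \nu - o(1)$.
\qed

\begin{corollary}
For every sufficiently large $\nu$ there is a convex body $X$ which carries a self-concordant barrier with parameter $\nu$ and has the following properties.
\begin{itemize}
\item Every self-concordant barrier on $K_X$, homogeneous or not, has parameter at least $(\sqrt\nu+1)^2 - O(\nu^{-1/2})$.
\item If $x^*+D \subset X \subset x^*+RD$ for an ellipsoid $D$ centered at the origin, then $R \geq \nu + 2\sqrt\nu - O(\nu^{-1/2})$.
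\end{itemize}
\end{corollary}

\emph{Proof:}
Apply Theorem \ref{thm:gap} and the last part of its proof with $\nu - 2c\nu^{-1/2}$ in place of $\nu$, and take $n$ large.
\qed

\medskip

The classical rounding factor $\nu+2\sqrt\nu$ is therefore sharp up to a vanishing term, even if the ellipsoid need not come from a barrier. In a given dimension $n$, the choice $k = n^{2/3}$ in Theorem \ref{thm:gap} yields $\nu_p(Z) - \nu_a(Z) \geq n^{1/3} - O(1)$.

\section{Examples} \label{sec:examples}

\emph{Spectrahedra:} Let $X = \{ x \mid I + {\cal A}(x) \succeq 0 \}$, where ${\cal A}$ is an injective linear map into the traceless symmetric $m \times m$ matrices, $m > 2$. The barrier $-\frac1m\log\det(I+{\cal A}(x))$ has degree $m$ and is minimal at the origin. Theorem \ref{thm:relax} gives
\[ X_\theta = \{ x \mid I+\theta{\cal A}(x) \succ 0,\ \det(I+\theta{\cal A}(x)) \geq (1-\theta)^{m-1}(1+(m-1)\theta) \},
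\]
with a barrier of degree $2+\theta(m-2)$. Here, as in general, the new barrier and its derivatives are computed from the old ones by inverting one monotone scalar function.

\medskip

\emph{Divergence balls:} The sets $Z_{k,n}$ are translates of balls in the Itakura--Saito divergence. Their matrix analogue is
\[ Z = \{ S \succ 0 \mid \tr S - \log\det S - n \leq \omega(k) \},
\]
a likelihood region for an $n \times n$ covariance matrix. Its diagonal section is a translate of $Z_{k,n}$. Corollaries \ref{cor:level} and \ref{cor:Z} give $\frac{n(k+1)}{n+k} \leq \nu_p(Z) \leq k+2$.

\medskip

\emph{Derivative cones:} Let $X = \{ x \in \mathbb R_+^{n+1} \mid \sum_i x_i = n+1 \}$ and let $\mu \in \{2,\dots,n\}$. Let $Y \supset X$ be the corresponding section of the hyperbolicity cone of the elementary symmetric polynomial of degree $\mu$. Then $\nu_p(Y) \leq \mu$ by \cite{Gul97}. By convexity and symmetry, $x_1$ is minimized over $Y$ at a point $(x_1,y,\dots,y)$ with $y > 1$ at which the polynomial vanishes. This gives $y = \frac{\mu}{\mu-1}$ and $x_1 = 1 - \frac{n}{\mu-1}$. So $Y$ is a $d$-approximation of $X$ with $d = \frac{n}{\mu-1}$. For these values of $d$ the lower bound in Theorem \ref{thm:john} is the exact answer for the simplex.

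\medskip

\emph{Cube:} Apply Corollary \ref{cor:level} to $F(x) = -\sum_i\log(1-x_i^2)$ at the height $-n\log(1-d^{-2})$. The level set lies between $[-d^{-1},d^{-1}]^n$ and $[-1,1]^n$. For $d \geq 2$ the cube thus has $d$-approximations with $\nu_p = O(1+n/d^2)$.

\section{Outlook} \label{sec:outlook}

The two quadrics attached to a projectively self-concordant barrier are the end-points of families of approximations whose degree takes every value between $2$ and $\nu$. In the worst case these families are optimal up to an additive constant smaller than $1$. We leave three questions open.

The first is whether every convex body has a $d$-approximation with $\nu_p \leq 1+n/d$ for $1 \leq d \leq n$. This is true for $d = 1$ and $d = n$, and Theorem \ref{thm:john} misses it by $1-1/d$.

The second concerns centrally symmetric bodies, for which John's factor is $\sqrt n$. The example of the cube suggests that a parameter of order $1+n/d^2$ might always suffice. We have no proof of this.

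The third is the exact cost of the conic extension. The supremum of $\nu_p(X)$ over all bodies with $\nu_a(X) \leq \nu$ is at least $(\sqrt\nu+1)^2 - O(\nu^{-1/2})$ by Theorem \ref{thm:gap}, and at most $(\frac{256}{27}+o(1))\nu$ by \cite{FJS96}. We do not know whether $\sqrt{\nu_p} - \sqrt{\nu_a}$ is bounded.

\end{document}
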